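\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\fN}{f_{\mathcal N}}

\begin{document}

\title{\bf A short proof of the parameter full conditional in exact MCMC for jump-diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact Bayesian inference for a discretely observed jump-diffusion can alternate between simulating a finite skeleton of the missing path and updating the parameters. The second step rests on a closed formula for the density of the parameters given the skeleton, due to Gon\c{c}alves, {\L}atuszy\'nski and Roberts. This paper gives a short, self-contained proof of that formula. It is the likelihood of an unconditioned path times the likelihood of a Poisson process, and the path integrals in these two factors cancel. The argument also extends to unbounded drifts and jump rates.
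\end{abstract}

\section{Introduction}

The likelihood of a discretely observed jump-diffusion is rarely available in closed form. \citet{GLR}, referred to below as GLR, showed that the posterior distribution can nevertheless be explored without discretising time. Their first Markov chain Monte Carlo (MCMC) algorithm draws a finite skeleton $\mathbf S$ of the path with the \emph{Jump Bridge Exact Algorithm} (JBEA), a rejection sampler due to \citet{GR}. It then updates the parameter $\theta$ given $\mathbf S$ and the data. Their Theorem~1 gives the conditional density needed for this update.

This paper proves that theorem by describing the target distribution forwards in time. Draw $\theta$, run the jump-diffusion $X$, and scatter Poisson times along it with intensity $M-\phi(s,X_s)$. Here $\phi$ is an explicit function and $M$ is an upper bound for it along the path. The likelihood of the path contains the factor $\exp\{-\int\phi\}$ and that of the Poisson times contains $\exp\{-\int(M-\phi)\}$. Their product involves only the skeleton, and Bayes' formula finishes the proof.

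The rest of Section~1 reviews earlier proofs and describes the model. Section~2 fixes the notation. Section~3 states the theorem and the two lemmas behind it, and Section~4 removes the boundedness conditions. JBEA is specified in Appendix~A, and all proofs are in Appendix~B.

\subsection{Literature review on earlier proofs}

The only earlier proof for jump-diffusions that I know of is in Appendix~C of GLR. It has three inputs:
\begin{enumerate}
\item the Radon--Nikodym derivative of the jump-diffusion bridge with respect to the proposal (their Lemma~4, taken from \citealp{GR});
\item the normalised density of all accepted variables, including two uniform variables and the marks of the Poisson points (their Lemma~3, which uses rescaled bridges and the dominating measures of their Appendix~G);
\item an identity between the transition density and the overall acceptance probability of JBEA.
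\end{enumerate}
The uniform variables and marks are then integrated out and the intractable constants are cancelled. The plan of multiplying a transition density by a normalised skeleton density comes from the case without jumps \citep[Theorem~3]{BPRF}. It is also followed there by \citet[Theorem~1]{SPRBF} and \citet[Section~4]{WRT}.

The proof below uses none of the three inputs. It needs no change-of-measure theorem for processes with jumps, and the overall acceptance probability is never evaluated. The proposal enters only in a few lines which check that JBEA is exact. The quoted results are Girsanov's theorem for a bounded drift, It\^o's formula, and elementary properties of Brownian bridges and Poisson processes.

The separate ingredients have precedents. Centring the path is due to \citet{RS}, and layers to \citet{BPR}. For diffusions, the link between skeletons and path augmentation is studied by \citet[Section~3.3]{SPRBF}. The conditional Poisson law of the auxiliary times appears in \citet[Corollary~3.2]{WRT} and, with layers, in \citet[Proposition~2]{PKR}. These are the closest works in method. The same cancellation underlies uniformisation of Markov jump processes \citep{RT}. Lemma~\ref{path} is a form of a known likelihood (\citealp{GR}; \citealp{P}; Lemma~1 of GLR). It is derived here piece by piece, as \citet{SLPR} do for switching diffusions. The contribution of this paper is the short route from these ideas to the whole theorem.

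\subsection{The model}\label{model}

Let $V$ be a univariate jump-diffusion with a continuously differentiable diffusion coefficient $\sigma(\cdot;\theta)>0$. It starts at $v_0$ and is observed at times $0=t_0<\dots<t_n=T$, with values $\mathbf v=(v_0,\dots,v_n)$. Put
\[
\eta(v;\theta)=\int_{v^*}^{v}\frac{du}{\sigma(u;\theta)},\qquad X_s=\eta(V_s;\theta),\qquad x_i(\theta)=\eta(v_i;\theta),\qquad \Delta t_i=t_i-t_{i-1},
\]
where $v^*$ is a fixed state. Until its next jump, $X$ follows the diffusion
\begin{equation}\label{sde}
dY_s=\alpha(Y_s;\theta)\,ds+dW_s .
\end{equation}
Given $Y$, that jump arrives at rate $\lambda(s,Y_s;\theta)$. If it occurs at time $\tau$, its size has density $f_g(\cdot;\tau,Y_\tau,\theta)$. The process then starts afresh from its new position. The drift $\alpha(\cdot;\theta)$ is continuously differentiable, and all functions introduced below are taken to be jointly measurable in their arguments and $\theta$.

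Except in Section~4, the conditions for running JBEA, listed in Appendix~A, are in force. In particular $\alpha$ and $\lambda$ are bounded for each $\theta$. Thus $X$ can reach any level before its first jump, and its state space is $\mathbb R$.

\section{Technical background}

\subsection{Notation for paths}

Consider one observation interval, shifted to $[0,t]$, and suppress $\theta$. Let a path go from $x$ to $y$, with jump times $\tau_1<\dots<\tau_N$ and jump sizes $J_1,\dots,J_N$. Set $\tau_0=0$, $\tau_{N+1}=t$, $X_{\tau_0}=x$ and $X_{\tau_{N+1}-}=y$. The jumps cut the path into $N+1$ continuous pieces. Subtracting its chord from each piece gives the centred path $\dot X$:
\begin{equation}\label{centre}
X_s=\dot X_s+\frac{\tau_j-s}{\tau_j-\tau_{j-1}}\,X_{\tau_{j-1}}+\frac{s-\tau_{j-1}}{\tau_j-\tau_{j-1}}\,X_{\tau_j-},\qquad \tau_{j-1}\le s<\tau_j .
\end{equation}
The path is therefore coded by $x$, $y$ and
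\[
\omega=\big(N,\ (\tau_j,X_{\tau_j-},J_j)_{j\le N},\ \dot X\big).
\]

Define a measure $\mu$ on these codes as follows. For each value of $N$, use Lebesgue measure for the ordered times, the left limits and the sizes. Given these, let the pieces of $\dot X$ be independent Brownian bridges from $0$ to $0$. Similarly, let $\nu$ be the measure on finite sets $\{\psi_1<\dots<\psi_\kappa\}\subset(0,t)$ which is Lebesgue measure for each $\kappa$. In dimension zero, Lebesgue measure means a unit mass. Both $\mu$ and $\nu$ are $\sigma$-finite, and neither depends on $x$, $y$ or $\theta$.

Write $\fN(\cdot;a,c)$ for the normal density with mean $a$ and variance $c$, and define
\[
A(z)=\int_0^z\alpha(u)\,du,\qquad \Delta A_j=A(X_{\tau_j})-A(X_{\tau_j-}),\qquad \phi(s,z)=\tfrac12(\alpha^2+\alpha')(z)+\lambda(s,z),
\]
\begin{equation}\label{GL}
\Gamma=\prod_{j=1}^{N+1}\fN(X_{\tau_j-};X_{\tau_{j-1}},\tau_j-\tau_{j-1}),\qquad
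\Lambda=\prod_{j=1}^{N}\lambda(\tau_j,X_{\tau_j-})\,f_g(J_j;\tau_j,X_{\tau_j-})\,e^{-\Delta A_j}.
\end{equation}

\subsection{The skeleton}

The \emph{layer} $L$ is a function of $\omega$, free of $\theta$, which supplies a finite bound for $|\dot X|$ on each piece. By \eqref{centre}, the layer and the end values of the pieces give a bounded interval $\bar H$ containing the path. Put
\[
m=\inf_{0\le s\le t,\ z\in\mathbb R}\phi(s,z),\qquad M=\sup_{0\le s\le t,\ z\in\bar H}\phi(s,z),\qquad r=M-m .
\]
JBEA tests a proposed path with a Poisson process of rate $r$ on $[0,t]\times[0,1]$. Let $\Psi=\{\psi_1,\dots,\psi_\kappa\}$ be the time coordinates of its points in the accepted trial. The skeleton of the interval is
\[
S=\big(N,\ (\tau_j,X_{\tau_j-},J_j)_{j\le N},\ L,\ \Psi,\ (\dot X_{\psi_l})_{l\le\kappa}\big).
\]
The vertical coordinates of the Poisson points are not conditioned on; GLR also integrate them out to reach their formula.

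A subscript $i$ marks the objects belonging to $[t_{i-1},t_i]$, where $x=x_{i-1}(\theta)$ and $y=x_i(\theta)$. Write $\mathbf S=(S_1,\dots,S_n)$. Finally, $\dot\phi(s,\dot X_s;\theta)$ stands for $\phi(s,X_s;\theta)$, with $X_s$ rebuilt from \eqref{centre} using these end points.

\section{The full conditional when JBEA is used}

The first lemma concerns the unconditioned process.

\begin{lemma}\label{path}
Given $X_0=x$, the pair $(\omega,X_t)$ has density
\begin{equation}\label{h}
h(\omega;x,y)=e^{A(y)-A(x)}\,\Gamma\,\Lambda\,\exp\Big\{-\int_0^t\phi(s,X_s)\,ds\Big\}
\end{equation}
with respect to $\mu(d\omega)\,dy$.
\end{lemma}
\noindent{\bf Proof.} In Appendix~B.

\medskip
Hence $p(x,y)=\int h(\omega;x,y)\,\mu(d\omega)$ is a transition density of $X$, and normalising $h$ in $\omega$ gives the law of the bridge. This version of the transition density is used throughout. It is also the version that GLR fix through their assumption~(c). The second lemma identifies the output of the sampler.

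\begin{lemma}\label{out}
For all $x,y$, the code $\omega$ accepted by JBEA has $\mu$-density proportional to $h(\omega;x,y)$. Given $\omega$, the set $\Psi$ is a Poisson process on $(0,t)$ with intensity $M-\phi(s,X_s)$.
\end{lemma}
\noindent{\bf Proof.} In Appendix~B.

\medskip
Let $\pi(\theta)$ be a prior density with respect to a $\sigma$-finite measure. It may be improper, provided that the posterior
\begin{equation}\label{post}
\pi(\theta\mid\mathbf v)\propto\pi(\theta)\prod_{i=1}^n\frac{p_i(x_{i-1}(\theta),x_i(\theta);\theta)}{\sigma(v_i;\theta)}
\end{equation}
is proper. Under the target distribution of the MCMC algorithm, $\theta$ has law \eqref{post} and, given $\theta$, the $S_i$ are produced by independent runs of JBEA.

\begin{theorem}[Theorem~1 of GLR]\label{main}
Under the target distribution, and with respect to the dominating measure of the prior,
\begin{align}
\pi(\theta\mid\mathbf S,\mathbf v)\propto{}&\pi(\theta)\exp\{A(x_n(\theta);\theta)-A(x_0(\theta);\theta)\}\prod_{i=1}^n\Bigg[\frac{\Lambda_i(\theta)\,G_i(\theta)}{\sigma(v_i;\theta)}\,e^{-\Delta t_i(r_i+m_i)(\theta)}\nonumber\\
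&\times r_i(\theta)^{\kappa_i}\prod_{l=1}^{\kappa_i}\bigg(1-\frac{\dot\phi(\psi_{i,l},\dot X_{\psi_{i,l}};\theta)-m_i(\theta)}{r_i(\theta)}\bigg)\Bigg],\label{full}
\end{align}
where $\Lambda_i$ is the product over jumps in \eqref{GL} and
\[
G_i(\theta)=\begin{cases}
\fN(X_{\tau_{i,1}-};x_{i-1}(\theta),\tau_{i,1}-t_{i-1})\;\fN(x_i(\theta);X_{\tau_{i,N_i}},t_i-\tau_{i,N_i}),&N_i\ge1,\\[2pt]
\fN(x_i(\theta);x_{i-1}(\theta),\Delta t_i),&N_i=0.
\end{cases}
\]
If $r_i(\theta)=0$, the second line of \eqref{full} is read as $0^{\kappa_i}$, with $0^0=1$.
\end{theorem}
\noindent{\bf Proof.} In Appendix~B.

\medskip
GLR print only the first expression for $G_i$. In an interval without jumps the first and last pieces are the same piece, so its normal density must be counted once.

\section{The full conditional when JBEA is not available}

By Lemma~\ref{out}, the law of the skeleton can be described without a rejection sampler. That description needs no global bounds.

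\begin{proposition}\label{ext}
Drop the conditions of Appendix~A. Suppose instead that, for each $\theta$, the rate $\lambda$ is bounded on bounded sets and the process $X$ of Subsection~\ref{model} has state space $\mathbb R$, does not explode and has finitely many jumps in $[0,T]$. Draw $\theta$ and the path from their posterior. Given these, let the $\Psi_i$ be independent Poisson processes with intensities $M_i(\theta)-\phi(s,X_s;\theta)$. Then
\begin{align}
\pi(\theta\mid\mathbf S,\mathbf v)\propto{}&\pi(\theta)\exp\{A(x_n(\theta);\theta)-A(x_0(\theta);\theta)\}\nonumber\\
&\times\prod_{i=1}^n\Bigg[\frac{\Lambda_i(\theta)\,G_i(\theta)}{\sigma(v_i;\theta)}\,e^{-\Delta t_iM_i(\theta)}\prod_{l=1}^{\kappa_i}\Big(M_i(\theta)-\dot\phi(\psi_{i,l},\dot X_{\psi_{i,l}};\theta)\Big)\Bigg].\label{fullM}
\end{align}
\end{proposition}
\noindent{\bf Proof.} In Appendix~B.

\section{Conclusions}

Three exponential factors enter the joint density of a path and its auxiliary times. Girsanov's formula contributes the rate $(\alpha^2+\alpha')/2$, the absence of further jumps contributes $\lambda$, and the absence of further auxiliary times contributes $M-\phi$. The full conditional is tractable because these rates add up to $M$.

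The global bounds are needed to run JBEA, but not for the formula. An explicit conditional density for $\theta$ thus remains available for models with unbounded drift or jump rate, which GLR treat with Barker's algorithm. No claim is made here about the relative efficiency of the resulting samplers.

\section*{Appendix A - Specification of JBEA}

Fix $\theta$, the interval $[0,t]$ and the end points $x,y$. The algorithm requires $\alpha$ and $\lambda$ to be bounded and $\alpha^2+\alpha'$ to be bounded below. It uses a rate $\lambda_0$, a density $f_0$ and a constant $\gamma\ge\sup|\alpha|$ such that
\[
\lambda(s,z)f_g(u;s,z)\le\lambda_0f_0(u)\ \text{ for all }s,z,u,\qquad \rho(u):=\lambda_0f_0(u)e^{\gamma|u|}\ \text{ is integrable}.
\]
These choices may depend on $\theta$ and on the interval. All these conditions are among the assumptions in Appendix~A of GLR, where $\gamma$ is called $\kappa_0$. Their assumption~(c), which prescribes the Radon--Nikodym derivative of the bridge, is not imposed here.

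One trial consists of four steps.
\begin{enumerate}
\item Draw the pairs $(\tau_j,J_j)$ from a Poisson process on $(0,t)\times\mathbb R$ with intensity $\rho(u)\,ds\,du$. Let $J=\sum_jJ_j$.
\item Draw a Brownian bridge $B$ on $[0,t]$ from $x$ to $y-J$, and set $X_s=B_s+\sum_{\tau_j\le s}J_j$.
\item Toss two coins with success probabilities
\[
a_1=\exp\Big\{-\frac{(y-J-x)^2}{2t}\Big\},\qquad a_2=\frac{\Lambda}{\prod_j\rho(J_j)} .
\]
\item Draw a Poisson process $\Phi$ of rate $r$ on $[0,t]\times[0,1]$. Call a point $(\psi,\upsilon)$ \emph{low} if $r\upsilon<\phi(\psi,X_\psi)-m$.
\end{enumerate}
Given the path, the two coins and $\Phi$ are independent. The trial is accepted if both coins succeed and no point is low. Independent trials are repeated until one is accepted.

Since $|\Delta A_j|\le\gamma|J_j|$, every path satisfies
\begin{equation}\label{dom}
\Lambda\le\prod_j\rho(J_j),
\end{equation}
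so $a_2\le1$. Steps 1 and 2 give the proposal $\mathbb F$ of GLR, whose compound Poisson part is tilted by $\exp\{\gamma\sum_j|J_j|\}$. An implementation reveals only the finitely many features of $B$ that the tests inspect, which does not change their law.

\section*{Appendix B - Proofs}

Three textbook facts are used.
\begin{itemize}
\item[(G)] Let $\alpha$ be bounded and continuously differentiable. The law on $[s,u]$ of the solution of \eqref{sde} with $Y_s=z$ has density
\[
\exp\Big\{\int_s^u\alpha(Y_w)\,dY_w-\frac12\int_s^u\alpha^2(Y_w)\,dw\Big\}
=\exp\Big\{A(Y_u)-A(z)-\frac12\int_s^u(\alpha^2+\alpha')(Y_w)\,dw\Big\}
\]
with respect to Brownian motion started at $z$. The left side is Girsanov's formula \citep[Sections~3.5 and~5.3]{KS}, and the equality is It\^o's formula for $A$.

\item[(B)] Given the values of a Brownian motion or bridge on a finite grid containing both end times, its centred pieces are independent Brownian bridges from $0$ to $0$. For a bridge, the density of the interior grid values is the product of the normal densities of the successive increments, divided by that of the total increment \citep[Section~5.6.B]{KS}.

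\item[(P)] A Poisson process has independent restrictions to disjoint sets. If its intensity $\beta$ is integrable, its time-ordered points $\xi_l$ have density $e^{-\int\beta}\prod_l\beta(\xi_l)$ with respect to Lebesgue measure, summed over the number of points \citep[Chapter~2]{K}.
\end{itemize}

\subsection*{Proof of Lemma~\ref{path}}

Let a piece start at time $s$ from $z$, and let $Y$ be the diffusion that it follows. Fix $u>s$. Given $Y$, there is no jump in $(s,u)$ with probability $\exp\{-\int_s^u\lambda(w,Y_w)\,dw\}$. Multiply this by the density in (G) and apply (B). On the event of no jump in $(s,u)$, the end value $Y_u$ and the centred piece then have sub-probability density
\begin{equation}\label{piece}
k=\fN(Y_u;z,u-s)\exp\Big\{A(Y_u)-A(z)-\int_s^u\phi(w,Y_w)\,dw\Big\}
\end{equation}
with respect to Lebesgue measure times the law of a Brownian bridge from $0$ to $0$. With $u=t$, this describes the last piece.

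For a piece that ends in a jump, the time $u$ and size $\zeta$ of the jump have, given $Y$, density equal to the same no-jump probability times $\lambda(u,Y_u)f_g(\zeta;u,Y_u)$. By Tonelli's theorem, the piece and its jump have joint density $k\,\lambda(u,Y_u)f_g(\zeta;u,Y_u)$, with $du\,d\zeta$ added to the reference measure.

The process starts afresh after each jump, so the densities of the $N+1$ successive pieces multiply. Their reference measures combine to $\mu(d\omega)\,dy$. The normal factors give $\Gamma$, the integrals join into one over $[0,t]$, and the increments of $A$ add up to $A(y)-A(x)-\sum_j\Delta A_j$. The product is \eqref{h}. \hfill$\square$

\subsection*{Proof of Lemma~\ref{out}}

Fix the proposed path, along which $m\le\phi\le M$. By (P), the low points of $\Phi$ and the other points form independent Poisson processes. Their times have intensities $\phi-m$ and $M-\phi$ respectively, both zero if $r=0$. Acceptance depends only on the coins and the low points, and on acceptance only the other points are present. This proves the claim about $\Psi$. It also shows that the path is accepted with probability $a_1a_2\exp\{-\int_0^t(\phi-m)\,ds\}$.

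Given the proposed jumps, $X_{\tau_j-}$ is a translate of $B_{\tau_j}$, and $X$ and $B$ have the same increments within each piece. By (B), the left limits have density $\Gamma/\fN(y-J;x,t)=\sqrt{2\pi t}\,\Gamma/a_1$, and the centred pieces have the law prescribed by $\mu$. Together with (P), this shows that the proposed $\omega$ has $\mu$-density proportional to $\Gamma\prod_j\rho(J_j)/a_1$. The accepted $\omega$ therefore has density proportional to
\[
\frac{\Gamma\prod_j\rho(J_j)}{a_1}\cdot a_1\cdot\frac{\Lambda}{\prod_j\rho(J_j)}\cdot e^{-\int_0^t(\phi-m)\,ds}=e^{mt-A(y)+A(x)}\,h(\omega;x,y).
\]
Codes with some $\rho(J_j)=0$ are never proposed, and $h$ vanishes on them by \eqref{dom}. The total mass is finite because a constant multiple of it is a probability. It is positive because $h>0$ on $\{N=0\}$. \hfill$\square$

\subsection*{Proof of Theorem~\ref{main}}

By (P), a Poisson process with intensity $M-\phi(s,X_s)$ has $\nu$-density
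\[
q=\exp\Big\{-Mt+\int_0^t\phi(s,X_s)\,ds\Big\}\prod_{l=1}^{\kappa}\big(M-\phi(\psi_l,X_{\psi_l})\big).
\]
Multiplying by \eqref{h} cancels the integral:
\begin{equation}\label{hq}
h\,q=e^{A(y)-A(x)-Mt}\,\Gamma\,\Lambda\prod_{l=1}^{\kappa}\big(M-\phi(\psi_l,X_{\psi_l})\big).
\end{equation}

Draw $\theta$, run $X$ forwards and add these Poisson times in each interval. By Lemma~\ref{path}, the Markov property and $dx_i=dv_i/\sigma(v_i;\theta)$, the joint density of $\theta$ and $(v_i,\omega_i,\Psi_i)_{i=1}^n$ is
\begin{equation}\label{joint}
\pi(\theta)\prod_{i=1}^n\frac{h_i\,q_i}{\sigma(v_i;\theta)} .
\end{equation}
The reference measure is that of the prior times $\prod_i dv_i\,\mu_i(d\omega_i)\,\nu_i(d\Psi_i)$, which is free of $\theta$. Now fix $\mathbf v$. The $\theta$-marginal of \eqref{joint} is proportional to \eqref{post}. Given $\theta$, the pairs $(\omega_i,\Psi_i)$ are independent with densities proportional to $h_iq_i$, so by Lemma~\ref{out} they are distributed as outputs of JBEA. Hence \eqref{joint}, once normalised, is the target distribution with the whole accepted paths retained.

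The density of $\theta$ given all the other variables is thus \eqref{joint} normalised in $\theta$. By \eqref{hq}, it depends on $(\omega_i,\Psi_i)_{i=1}^n$ only through $\mathbf S$. By the tower property it is also the density of $\theta$ given $(\mathbf S,\mathbf v)$.

In the product over $i$, the terms $A(x_i(\theta);\theta)-A(x_{i-1}(\theta);\theta)$ telescope. Only the first and last factors of $\Gamma_i$ involve $\theta$, so $\Gamma_i$ may be replaced by $G_i$. This gives \eqref{fullM}. Substituting $M=r+m$ and $M-\phi=r\{1-(\phi-m)/r\}$ gives \eqref{full}. If $r=0$, then $M-\phi=0$ along the path, in agreement with the stated convention. \hfill$\square$

\subsection*{Proof of Proposition~\ref{ext}}

Once explosion and accumulation of jumps are excluded, the proof of Lemma~\ref{path} uses boundedness only in (G). For $K>|z|$, replace $\alpha$ by a bounded, continuously differentiable function equal to it on $[-K,K]$. Both drifts are locally Lipschitz, so the two diffusions agree until they leave $(-K,K)$. Thus (G) holds for the original drift on paths that stay in $(-K,K)$. Every piece of $X$ is bounded, so letting $K\to\infty$ gives \eqref{piece}, and hence Lemma~\ref{path}.

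The $M_i$ are finite because $\phi$ is bounded on bounded sets. The joint density is now \eqref{joint} by construction, and the derivation of \eqref{fullM} above applies unchanged. \hfill$\square$

\end{document}
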